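\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\OG}{\mathrm{O}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Dict}{{\mathcal D}}
\newcommand{\Cost}{{\mathcal C}}
\newcommand{\Norm}{{\mathcal N}}
\newcommand{\cond}{\,|\,}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ba}{{\boldsymbol a}}
\newcommand{\be}{{\boldsymbol e}}
\newcommand{\bu}{{\boldsymbol u}}
\newcommand{\bX}{{\boldsymbol X}}
\newcommand{\bY}{{\boldsymbol Y}}
\newcommand{\bZ}{{\boldsymbol Z}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\title{The Best Bases of the Generalized Spike Process:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
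The generalized spike process is a random vector in $\R^n$ with one nonzero
entry, whose position is uniform and whose value is standard normal.
Saito determined its best sparsifying basis (BSB) and its
kurtosis-maximizing basis (KMB): 1) among orthonormal bases, both are the
standard basis; 2) among bases of determinant $\pm1$, the BSB is still the
standard basis, but there is no KMB.

We give a short, self-contained proof of these results. It uses no marginal
densities, cofactors or special functions, no earlier theorem on spikes, and
not even Hadamard's inequality. The BSB is found by multiplying out a product
of row sums and noticing the terms of the determinant in the expansion. This
treats both classes of bases and all exponents $0\le p\le1$ at once, and it
identifies every minimizer.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper revisits the work of Saito \cite{SAITO} on the \emph{generalized
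spike process}, a single impulse of Gaussian amplitude at a random position.
He asked which coordinate system makes this process sparsest, and which makes
its coordinates least dependent. The first is called the \emph{best
sparsifying basis} (BSB), and the second the \emph{least
statistically-dependent basis} (LSDB). The entropies that define the LSDB are
hard to handle, so his theorems concern the BSB and a substitute for the LSDB,
the \emph{kurtosis-maximizing basis} (KMB).

The question comes from the study of natural images. Olshausen and Field
\cite{OF} optimized sparsity, Bell and Sejnowski \cite{BELL} optimized
independence, and they arrived at similar edge-detecting basis functions.
Spike processes are test cases in which the two criteria can be compared
exactly. B\'enichou and Saito \cite{BS} made this comparison for the
\emph{simple} spike process, whose amplitude is always $1$.

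Our aim is a proof of Saito's theorems that is as elementary as their
statements. It rests on two observations. First, a matrix sends a spike to a
multiple of one of its columns, so each cost can be read directly from the
matrix entries. Second, the sparsity cost is proportional to the mean of $n$
row sums, and their product, when multiplied out, contains the absolute $p$th
power of every term of the determinant. The inequality between the arithmetic
and geometric means (AM--GM) then finishes the proof.

Sections~\ref{sec:notation} and \ref{sec:costs} fix the notation and the
costs. Section~\ref{sec:review} describes the earlier proofs and what we
borrow. The whole of the new proof is in Section~\ref{sec:gspike}.
Section~\ref{sec:disc} comments on it and adds a result on the LSDB in the
presence of noise, which is proved in the appendix and is not used elsewhere.

\section{Notations and Terminology}
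\label{sec:notation}
Throughout, $n\ge2$, and $\be_1,\ldots,\be_n$ is the standard basis of $\R^n$.
We identify a basis with the matrix $B$ having its vectors as columns, and we
always write
\[
A=(a_{ij})=B^{-1},\qquad \bY=A\bX,
\]
so that $\bY$ lists the coordinates of a random vector $\bX$ in that basis.
The \emph{dictionary} $\Dict$ of admissible bases is either the orthogonal
group $\OG(n)$ or the larger group $\SL^\pm(n,\R)$ of real matrices with
determinant $\pm1$.

A matrix is \emph{monomial} if each row and each column has exactly one
nonzero entry. It is a \emph{signed permutation} if, moreover, these entries
are $\pm1$; this is automatic for a monomial matrix in $\OG(n)$. As in
\cite{SAITO}, order and signs are ignored, so ``the standard basis'' means any
signed permutation. All four classes of matrices just named are closed under
inversion, so membership can be tested on $A$ instead of $B$.

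We use the convention $0^0=0$. Thus $|t|^0$ is the indicator of $t\ne0$, and
$|st|^p=|s|^p|t|^p$ for all $p\ge0$.

\section{Measures of Sparsity and Statistical Independence}
\label{sec:costs}
We use the costs of \cite{SAITO}.

\subsection{Sparsity}
For $0\le p\le1$, a BSB is a minimizer over $\Dict$ of
\[
\Cost_p(B\cond\bX)=\sum_{i=1}^n E|Y_i|^p .
\]
For $p=0$ this is the expected number of nonzero coordinates.

\subsection{Statistical Independence}
An LSDB minimizes $\Cost_H(B\cond\bX)=\sum_i H(Y_i)$ over $\Dict$, where $H$
denotes differential entropy. For $\bX$ of mean zero, a KMB minimizes
\[
\Cost_\kappa(B\cond\bX)=-\sum_{i=1}^n\Bigl(E[Y_i^4]-3\bigl(E[Y_i^2]\bigr)^2\Bigr).
\]

\section{Review of Previous Proofs}
\label{sec:review}

\subsection{The Original Argument}
Saito writes the law of the process with Dirac delta functions and obtains the
marginal densities of $\bY$ by a change of variables and a cofactor identity
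\cite[Lemmas 5.2 and 5.3]{SAITO}. He then evaluates their moments with
Whittaker's functions \cite[Lemma 5.4]{SAITO}. This reduces the BSB problem to
the same problem for the simple spike process, for which he quotes \cite{BS}.
The argument in \cite[Section 6.2]{BS} takes it as clear that a minimizer is
diagonal up to a permutation; we prove this below. For the KMB, Saito uses the
same densities, followed by an optimization over doubly stochastic matrices
for $\OG(n)$ and a diagonal example for $\SL^\pm(n,\R)$. Our numbering and
comments refer to the arXiv versions of \cite{BS,SAITO}; we have not examined
the proofs in the later book versions.

\subsection{Related Inequalities}
A standard tool for showing that a volume criterion selects permutation
matrices is Hadamard's inequality $|\det A|\le\prod_i\|\ba_i\|_2$, where the
$\ba_i$ are the rows of $A$. See Fu, Huang and Sidiropoulos \cite{FHS} for
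such an argument, and Hu and Huang \cite{HH} for a volume criterion with
$\ell^1$ constraints. The shortest other route to the BSB that we know
combines Hadamard's inequality, the comparison $\|\ba\|_2\le\|\ba\|_p$ with
its equality case, and AM--GM, and handles $p=0$ separately. Our argument
keeps only AM--GM from this list. Its source is the classical remark that
$|\det A|\le\prod_i\sum_j|a_{ij}|$, as one sees by expanding the product.

For the KMB, our simplification lies in the computation of the cost. That
signed permutations maximize $\sum a_{ij}^4$ on $\OG(n)$ is well known
\cite{SAITO,ZHAI}, and the one-line proof given below is essentially the one
in Jin \cite[Section 6.4]{JIN}. The diagonal example is Saito's.

\section{The Generalized Spike Process}
\label{sec:gspike}
The generalized spike process is
\[
\bX=G\,\be_J,
\]
where $G\sim\Norm(0,1)$, $J$ is uniform on $\{1,\ldots,n\}$, and $G$ and $J$
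are independent. Put $m_q=E|G|^q$ for $q\ge0$. We need only that
$0<m_q<\infty$, $m_2=1$ and $m_4=3$. The three theorems of this section are
Theorems 5.5, 5.7 and 5.8 of \cite{SAITO}.

\subsection{Moments}
\begin{lem}
\label{lem:moments}
For every invertible $B$ and every $q\ge0$,
\[
E[Y_i]=0,\qquad E|Y_i|^q=\frac{m_q}{n}\sum_{j=1}^n|a_{ij}|^q .
\]
\end{lem}
\begin{proof}
We have $Y_i=G\,a_{iJ}$, and the two factors are independent.
\end{proof}

\subsection{The Best Sparsifying Basis}
\begin{thm}
\label{thm:bsb}
Let $0\le p\le1$, and let $\Dict=\OG(n)$ or $\SL^\pm(n,\R)$. Then the BSB is
the standard basis. Precisely, $\Cost_p(B\cond\bX)\ge m_p$ for every
$B\in\Dict$. For $p>0$, equality holds if and only if $B$ is a signed
permutation. For $p=0$, it holds if and only if $B$ is monomial.
\end{thm}
\begin{proof}
Put $r_i=\sum_j|a_{ij}|^p$. For each map $\tau$ of $\{1,\ldots,n\}$ into
itself, put $t_\tau=\prod_i|a_{i\tau(i)}|$. We reserve the letter $\sigma$ for
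those maps that are permutations. By the definition of the determinant,
$\sum_\sigma t_\sigma\ge|\det A|=1$. Hence also $\sum_\sigma t_\sigma^p\ge1$,
because either some $t_\sigma\ge1$, or $t_\sigma^p\ge t_\sigma$ for all
$\sigma$. Using Lemma~\ref{lem:moments} and AM--GM, and then multiplying out,
we get
\begin{equation}
\label{eq:chain}
\left(\frac{\Cost_p(B\cond\bX)}{m_p}\right)^{n}
=\left(\frac1n\sum_{i=1}^n r_i\right)^{n}
\stackrel{(a)}{\ge}\prod_{i=1}^n r_i
=\sum_\tau t_\tau^p
\stackrel{(b)}{\ge}\sum_\sigma t_\sigma^p\ge1 .
\end{equation}

Suppose that equality holds throughout, and fix $\sigma$ with $t_\sigma>0$.
If $a_{ij}\ne0$ for some $j\ne\sigma(i)$, then changing the value $\sigma(i)$
to $j$ gives a non-permutation $\tau$ with $t_\tau>0$, which makes $(b)$
strict. So $A$ is monomial. By equality in $(a)$, each
$r_i=|a_{i\sigma(i)}|^p$ equals the mean, which is $1$. For $p>0$ this gives
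$a_{i\sigma(i)}=\pm1$. Conversely, for the matrices named in the theorem every
$r_i$ is $1$, so the cost is $m_p$.
\end{proof}

\begin{rem}
The minimizers are thus exactly the signed permutations, except when $p=0$ and
$\Dict=\SL^\pm(n,\R)$. In that case the standard basis is unique only up to
rescaling of its vectors: $\diag(2,1/2,1,\ldots,1)$ also leaves just one
coordinate nonzero. The proof in \cite{SAITO} overlooks these ties.
\end{rem}

\subsection{The KMB among $\OG(n)$}
\begin{thm}
\label{thm:kmb-O}
The minimizers of $\Cost_\kappa(\,\cdot\cond\bX)$ on $\OG(n)$ are exactly the
signed permutations; that is, the KMB is the standard basis.
\end{thm}
\begin{proof}
The rows of $A$ are unit vectors, so $E[Y_i^2]=1/n$ and $a_{ij}^4\le a_{ij}^2$.
By Lemma~\ref{lem:moments},
\[
-\Cost_\kappa(B\cond\bX)=\frac3n\sum_{i,j}a_{ij}^4-\frac3n
\le\frac3n\sum_{i,j}a_{ij}^2-\frac3n=3-\frac3n .
\]
Equality holds if and only if every $a_{ij}$ is $0$ or $\pm1$, which for an
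orthogonal matrix means that it is a signed permutation.
\end{proof}

\subsection{The KMB among $\SL^\pm(n,\R)$}
\begin{thm}
\label{thm:kmb-SL}
The cost $\Cost_\kappa(\,\cdot\cond\bX)$ is unbounded below on
$\SL^\pm(n,\R)$, so this dictionary contains no KMB.
\end{thm}
\begin{proof}
For $A=\diag(s,s^{-1},1,\ldots,1)$, Lemma~\ref{lem:moments} gives
\[
-\Cost_\kappa(B\cond\bX)=\left(\frac3n-\frac3{n^2}\right)\bigl(s^4+s^{-4}+n-2\bigr).
\]
Since $n\ge2$, this tends to $\infty$ as $s\to\infty$.
\end{proof}

\section{Discussion}
\label{sec:disc}
The only named inequality in Section~\ref{sec:gspike} is AM--GM, and any proof
of Theorem~\ref{thm:bsb} must contain it. Indeed, for diagonal $A$ and $p>0$,
the theorem says that positive numbers with product $1$ have mean at least $1$.
The Gaussian law plays no part in \eqref{eq:chain}: any amplitude $G$
independent of $J$ with $0<m_p<\infty$ will do. In particular, the choice
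$G\equiv1$ proves the theorem on the simple spike process that \cite{SAITO}
takes from \cite{BS}.

The proofs also explain why orthonormality matters for the KMB and not for the
BSB. For sparsity we need the entries of $A$ not to be too small, and the
condition $|\det A|=1$ ensures this. For kurtosis we need them not to be too
large, which orthonormality ensures and the determinant does not.

Finally, Saito conjectured that the standard basis is also the LSDB among
$\OG(n)$ \cite[Conjecture 5.6]{SAITO}, and he expected the same among
$\SL^\pm(n,\R)$. This needs an interpretation, because $Y_i$ has an atom at $0$
whenever row $i$ of $A$ has a zero entry. If such a variable is given entropy
$-\infty$, then every $A$ with a zero entry ties with the identity. Adding
Gaussian noise makes all the entropies finite, and in that setting the
conjecture holds at every noise level.

\begin{prop}
\label{prop:lsdb}
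Let $\eps>0$ and $\bX^\eps=\bX+\eps\bZ$, where $\bZ$ is a standard normal
vector independent of $(G,J)$. For $\Dict=\OG(n)$ or $\SL^\pm(n,\R)$, the
minimizers of $\Cost_H(\,\cdot\cond\bX^\eps)$ are exactly the monomial
matrices in $\Dict$.
\end{prop}

As in Lemma~\ref{lem:moments}, the proof conditions on $J$; no entropy has to
be evaluated.

\appendix
\section{Proof of Proposition~\ref{prop:lsdb}}
We adapt the log-convexity method that Eskenazis, Nayar and Tkocz
\cite[Theorem 8]{ENT} used for sums of independent Gaussian mixtures. We need
Hadamard's inequality, stated in Section~\ref{sec:review}, and Gibbs'
inequality \cite{CT}: if $W$ has finite differential entropy and $f$ is a
density, then $-E\log f(W)\ge H(W)$, with equality only if $f$ is the density
of $W$.

\begin{proof}
Let $\bu$ be a unit vector, and let $f$ be the density of $\bu^T\bX^\eps$.
Given $J=j$, this variable has law $\Norm(0,\eps^2+u_j^2)$. So $f(y)$ is a
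finite sum of terms $ce^{-dy^2}$ with $c,d>0$. It follows that
$|\log f(y)|=O(1+y^2)$ and, by H\"older's inequality, that $\log f(y)$ is a
convex function of $y^2$. Therefore
\[
\psi(t)=-E\log f\bigl(\sqrt{\eps^2+t}\;G\bigr)
\]
is finite and concave on $[0,1]$, and so $\psi(t)\ge t\psi(1)+(1-t)\psi(0)$.
Since $\sum_ju_j^2=1$,
\[
H(\bu^T\bX^\eps)=\frac1n\sum_{j=1}^n\psi(u_j^2)
\ge\frac{\psi(1)+(n-1)\psi(0)}{n}
=-E\log f(X_1^\eps)\ge H(X_1^\eps).
\]
Equality forces $\bu^T\bX^\eps$ and $X_1^\eps$ to have the same law. The
fourth moment of $\bu^T\bX^\eps$ is $\frac3n(n\eps^4+2\eps^2+\sum_ju_j^4)$, so
then $\sum_ju_j^4=1$, that is, $\bu=\pm\be_j$ for some $j$. Conversely, these
vectors give equality.

Now write the rows of $A$ as $\rho_i\bu_i^T$, with $\rho_i>0$ and $\bu_i$ a
unit vector. Hadamard's inequality gives $\prod_i\rho_i\ge1$, and hence
\[
\Cost_H(B\cond\bX^\eps)=\sum_{i=1}^nH(\bu_i^T\bX^\eps)+\log\prod_{i=1}^n\rho_i
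\ge nH(X_1^\eps).
\]
If equality holds, each row of $A$ has a single nonzero entry, and the
invertible matrix $A$ is monomial. Conversely, a monomial $A\in\Dict$ has
$\prod_i\rho_i=|\det A|=1$ and gives equality.
\end{proof}

\end{document}
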